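# The Context-Tree Weighting Method: Finite-State Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the growth exponent of the redundancy of infinite-depth context-tree weighting on every binary stationary ergodic finite-state (hidden Markov) source. No positivity, unifilarity, or aperiodicity is assumed. Only two kinds of behavior occur. Either the redundancy after $T$ symbols is bounded by a power of $\log T$, or it is $T^{\alpha+o(1)}$ with $0<\alpha<1$, both in the mean and with probability one. The exponent is the root of a pressure equation built from $2\times2$ determinants of string probabilities. Every value in $(0,1)$ occurs with two states. As a first step we prove that the conditional entropies of every stationary finite-state source converge exponentially fast.**

***Index Terms*— Context-tree weighting, entropy rate, finite-state sources, hidden Markov sources, redundancy, universal source coding.**

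## I. Introduction

Context-tree weighting [21] mixes the coding distributions of all tree models up to a given depth. In [20] Willems removed the depth limit and the need for past symbols. The resulting code has optimal logarithmic redundancy on tree sources. It also achieves entropy on all stationary ergodic sources, but there no rate is given.

Between these two classes lies the classical source model of information theory, the finite-state source. Such a source typically has unbounded memory. Every context tree of fixed depth then has linear redundancy, so the infinite depth of [20] is essential. We find out what it achieves.

Let $\mu(s)$ be the probability of the string $s$, and put

$$
\varphi(s)\triangleq\frac{\Big(\sqrt{\mu(0s0)\mu(1s1)}-\sqrt{\mu(0s1)\mu(1s0)}\Big)^2}{\mu(s)},
\qquad
\alpha\triangleq\inf\Big\{\beta>0:\sum_s\varphi(s)^\beta<\infty\Big\}. \tag{1}
$$

Here $\varphi(s)=0$ if $\mu(s)=0$, and the sum is over all finite strings. We show that $\alpha<1$ for every finite-state source. Our main result, Theorem 3, states that the redundancy is $T^{\alpha+o(1)}$ if $\alpha>0$ and polylogarithmic if $\alpha=0$. For example, if each symbol is the modulo-2 sum of two neighboring tosses of a coin with bias $0.4$, then $\alpha=0.971\cdots$.

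Section II measures what is gained by splitting a context. Section III counts the contexts that are worth splitting, and Section IV turns this count into matching redundancy bounds. Section V expresses $\alpha$ through singular values. Earlier work is discussed in Section VI.

Strings are binary, $\lambda$ is the empty string, and $l(s)$ is the length of $s$. Logarithms have base 2. Matrix norms are operator norms, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the source and may change from line to line.

## II. The Information in a Context

### A. Finite-State Sources

A source with $r$ states is given by nonnegative $r\times r$ matrices $A_0,A_1$ whose sum is stochastic and irreducible. From state $i$ it emits $a$ and moves to state $j$ with probability $A_a(i,j)$. If $\pi$ is the stationary row vector and $A_s\triangleq A_{s_1}\cdots A_{s_n}$, then

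$$\mu(s)=\pi A_s\mathbf 1 .$$

Every binary stationary ergodic hidden Markov source with finitely many states has this form. We use the same product notation for other pairs of matrices. Let $H_n\triangleq H(X_0|X_{-n}^{-1})$ and $H_\infty\triangleq\lim H_n$.

For a nonnegative $2\times2$ table $M=(m_{ab})$ with total $|M|$, let $M^*=(m^*_{ab})$ be the rank-one table with the same row and column sums. Let $\sqrt M$ be the entrywise square root. Put

$$I(M)\triangleq\sum_{a,b}m_{ab}\log\frac{m_{ab}}{m^*_{ab}},\qquad \varphi(M)\triangleq\frac{(\det\sqrt M)^2}{|M|}.$$

Both are zero for the zero table. The following elementary lemma is proved in the Appendix.

*Lemma 1:* If $m_{\min}$ is the smallest nonzero entry of $M$, then

$$\varphi(M)\le\sigma_2(\sqrt M)^2\le I(M)\le 50\Big(1+\log\frac{|M|}{m_{\min}}\Big)\varphi(M).$$

For the table $M_s\triangleq(\mu(asb))_{a,b}$ we have $\varphi(M_s)=\varphi(s)$. We write $I(s)\triangleq I(M_s)$. Splitting a leaf $s$ of a tree model lowers the conditional entropy of the next symbol by exactly $I(s)$. In particular,

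$$\sum_{l(s)=n}I(s)=H_n-H_{n+1}. \tag{2}$$

A nonzero probability $\mu(w)$ is at least $c^{\,l(w)+1}$, so Lemma 1 gives

$$\varphi(s)\le I(s)\le C(l(s)+1)\varphi(s). \tag{3}$$

Next define

$$
\begin{aligned}
f(s)&\triangleq\mu(0s0)\mu(1s1)-\mu(0s1)\mu(1s0),\\
g(s)&\triangleq\mu(s)\big(\mu(0s0)\mu(1s1)+\mu(0s1)\mu(1s0)\big).
\end{aligned}
$$

Factoring $f$ as a difference of two squares, and using $|f|\le\mu^2$, we obtain

$$\varphi\le\frac{f^2}{g}\le2\varphi\quad(\text{if }f\ne0),\qquad\qquad \varphi\le|f|^{1/2}\le\varphi^{1/4}\mu^{3/4}. \tag{4}$$

The function $f$ has a linear representation, since

$$f(s)=(\pi A_0\otimes\pi A_1)(A_s\otimes A_s)(A_0\mathbf 1\otimes A_1\mathbf 1-A_1\mathbf 1\otimes A_0\mathbf 1).$$

Fix a representation $f(s)=\xi W_s\eta$ of minimal dimension $d$. The last vector above is antisymmetric, so $d\le r(r-1)/2$. By minimality, the rows $\xi W_u$ span the whole space, and so do the columns $W_v\eta$ (see [4]). Hence there is a finite set $\mathcal U$ of strings such that

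$$c|f(s)|\le\|W_s\|\le C\max_{u,v\in\mathcal U}|f(usv)|. \tag{5}$$

The case $d=0$ is that of a memoryless source. It is covered by [20], and we assume $d\ge1$ from now on.

### B. Exponential Decay

*Theorem 1:* For every finite-state source there is a $\gamma\in(0,1)$ such that

$$H_n-H_\infty\le C\gamma^n\qquad\text{for all }n. \tag{6}$$

Moreover $\alpha<1$, and $\sum_sI(s)^\beta<\infty$ for every $\beta>\alpha$.

*Proof:* Let $z_n\triangleq\sum_{l(s)=n}\|W_s\|^{1/2}$. Then $z_{n+m}\le z_nz_m$. By (2)–(4) and Hölder's inequality,

$$\sum_{l(s)=n}|f(s)|^{1/2}\le\Big(\sum_{l(s)=n}\varphi(s)\Big)^{1/4}\le(H_n-H_{n+1})^{1/4}.$$

The right side tends to zero because $H_n$ converges. By (5), also $z_n\to0$. A submultiplicative sequence with a term smaller than one decays exponentially.

By (3)–(5) we have $\sum_{l(s)=n}I(s)\le C(n+1)z_n$. Summing (2) now gives (6). In particular $\sum_{l(s)=n}\varphi(s)\le C\gamma^n$.

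For $\beta<1$, concavity yields

$$\sum_{l(s)=n}\varphi(s)^\beta\le2^{n(1-\beta)}(C\gamma^n)^\beta .$$

This is summable when $\beta$ is close to one, so $\alpha<1$. Finally, (3) and $\varphi(s)\le C\gamma^{l(s)}$ imply $I(s)\le C_\delta\,\varphi(s)^{1-\delta}$ for every $\delta\in(0,1)$. This proves the last statement. □

Irreducibility was not used in this proof.

### C. The Pressure Equation

*Definition 1:* The pressure of the source is

$$p(\beta)\triangleq\limsup_{n\to\infty}\frac1n\log\sum_{l(s)=n}\varphi(s)^\beta,\qquad\beta>0.$$

Suppose that $\alpha>0$. Then $p(\beta)\ge0$ for $\beta<\alpha$ and $p(\beta)\le0$ for $\beta>\alpha$. Each sum is within a factor $2^n$ of its largest term, so $p$ is finite everywhere. It is convex and therefore continuous. It is strictly decreasing because $\varphi(s)\le C\gamma^{l(s)}$. Thus $\alpha$ is the unique positive solution of

$$p(\alpha)=0. \tag{7}$$

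*Example 1:* Let $X_t=Z_{t-1}\oplus Z_t$, where the $Z_t$ are independent and equal to 1 with probability $\theta\in(0,1)$, $\theta\neq1/2$. This source has two states.

A string $s$ of length $n$ determines the $n+1$ underlying tosses up to complementation. Let $x$ and $y$ be the probabilities of the two possibilities. Then

$$\mu(s)=x+y,\qquad xy=(\theta(1-\theta))^{n+1},\qquad |f(s)|=(1-2\theta)^2xy.$$

All entries of $M_s$ are at least $c\mu(s)$, so $\varphi(s)$ is within constant factors of $(xy)^2/(x+y)^3$. This quantity is at most $\sqrt{xy}$. It is at least $c\sqrt{xy}$ when $\lfloor(n+1)/2\rfloor$ of the tosses are ones, which accounts for at least $2^n/(n+2)$ strings. Therefore $p(\beta)=1+\frac\beta2\log(\theta(1-\theta))$ and

$$\alpha=\frac{2}{\log\dfrac1{\theta(1-\theta)}}.$$

Every value in $(0,1)$ is attained.

*Example 2:* Consider a source that independently emits the blocks $0$ and $11$, both with positive probability. It is not a tree source. A zero reveals its state, however, so $f(s)=0$ unless $s$ consists of ones. Hence $\alpha=0$.

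## III. Counting the Informative Contexts

Let

$$N(T)\triangleq|\{s:\varphi(s)\ge1/T\}|.$$

We have $N(T)\le T^\beta\sum_s\varphi(s)^\beta$. Conversely, if $N(T)=O(T^b)$, then summing over dyadic ranges of $\varphi$ shows that the series converges for all $\beta>b$. So if $\alpha>0$,

$$\limsup_{T\to\infty}\frac{\log N(T)}{\log T}=\alpha. \tag{8}$$

We need a true limit. The obstacle is that $\varphi$ is in general neither submultiplicative nor supermultiplicative. We will take the informative strings at one scale and lengthen them, so that $|f|$ stays large and $g$ stays small. The first requirement is handled by algebra, and the second by the zero patterns of nonnegative matrices.

### A. Avoiding Cancellation

Let $\Gamma$ be a set of strings that contains $\lambda$ and is closed under concatenation. The complex span $\mathcal A$ of $\{W_w:w\in\Gamma\}$ is an algebra. Fix a finite set $\mathcal C\subset\Gamma$ whose matrices span $\mathcal A$, and call its elements *links*.

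Wedderburn's principal theorem [15] gives a vector-space decomposition

$$\mathcal A=\mathcal A^{(1)}\oplus\mathcal A^{(2)}\oplus\cdots\oplus\mathcal R. \tag{9}$$

There are at most $d$ *simple components* $\mathcal A^{(j)}$. Each is a subalgebra isomorphic to a full complex matrix algebra, and $\mathcal A^{(i)}\mathcal A^{(j)}=0$ for $i\ne j$. The *radical* $\mathcal R$ is a two-sided ideal with $\mathcal R^d=0$. The projection $Q\mapsto Q^{(j)}$ onto $\mathcal A^{(j)}$ is multiplicative.

For nonzero $P,Q\in\mathcal A^{(j)}$ we have $P\mathcal A^{(j)}Q\ne0$. By compactness, for all $P,Q\in\mathcal A$ there is therefore a link $z$ with

$$\|(PW_zQ)^{(j)}\|\ge c\,\|P^{(j)}\|\,\|Q^{(j)}\|. \tag{10}$$

Only finitely many sets $\Gamma$ will be used, so one constant serves for all.

*Lemma 2:* Let $\mathcal A_1,\dots,\mathcal A_k$ be algebras as above, each with a chosen simple component $\mathcal A_i^{(j_i)}$. Let $F$ be a multilinear form on $\mathcal A_1\times\cdots\times\mathcal A_k$ that does not vanish identically on the product of these components. Then there is a $c_F>0$ such that for all $Q_i\in\mathcal A_i$ we can find links $u_i,v_i$ of $\mathcal A_i$ with

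$$|F(W_{u_1}Q_1W_{v_1},\dots,W_{u_k}Q_kW_{v_k})|\ge c_F\prod_i\|Q_i^{(j_i)}\|.$$

*Proof:* Regard $F$ as a linear form on $\mathcal B\triangleq\bigotimes_i\mathcal A_i$. The subalgebra $\mathcal B'\triangleq\bigotimes_i\mathcal A_i^{(j_i)}$ is simple. Let $e$ be its unit, and let $\Pi:\mathcal B\to\mathcal B'$ be the tensor product of the projections. Consider the two-sided ideal

$$\mathcal J\triangleq\{Q\in\mathcal B:F(UQV)=0\text{ for all }U,V\in\mathcal B\}.$$

Suppose that $\Pi(\mathcal J)\ne0$. By simplicity, some $Q\in\mathcal J$ has $\Pi(Q)=e$. Then $eQe=e+R$, where $R=eRe$ lies in the nilpotent ideal spanned by the tensors with a radical factor. Hence

$$e=(e+R)(e-R+R^2-\cdots)\in\mathcal J.$$

This makes $F$ vanish on $\mathcal B'$, a contradiction. So $\Pi(\mathcal J)=0$.

Let $U$ and $V$ range over tensor products of link matrices. Then $Q\mapsto\max_{U,V}|F(UQV)|$ is a seminorm with null space $\mathcal J$. Since the dimension is finite, it dominates a positive multiple of $\|\Pi(Q)\|$. Take $Q=\bigotimes_iQ_i$. □

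### B. Regular Strings

The function $g$ has a nonnegative representation $g(s)=\xi'K_s\eta'$ with

$$K_a\triangleq A_a^{\otimes3}\oplus A_a^{\otimes3}.$$

All entries of $\xi'$, $\eta'$, and $K_s$ lie in $[0,1]$. The nonzero entries of $K_s$ are at least $c^{\,l(s)}$.

The *pattern* $[s]$ is the Boolean matrix that marks the nonzero entries of $K_s$. Under Boolean multiplication $[st]=[s][t]$. For a pattern $E$ with $E^2=E$, let $\Gamma_E$ consist of $\lambda$ and all strings with pattern $E$. Subsection A applies to $\Gamma_E$, and we write $\mathcal A_E$ for its algebra.

*Definition 2:* Let $0<\delta<1/4$. A string $w$ is *regular* if it is a concatenation of nonempty strings that have one common idempotent pattern and lengths at most $\delta^2l(w)$.

*Lemma 3:* For each $\delta$ there is a $q$ such that every string $s$ is a concatenation of at most $q$ strings, among which the nonregular ones have total length at most $\delta^2l(s)+q$.

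*Proof:* We use Simon's factorization theorem [17] for the finite semigroup of patterns. It gives an $h$ such that every nonempty string is the root of a tree of height at most $h$ with the following properties. The leaves are single symbols. Each internal node is the concatenation of its children. It either has two children, or all its children have the same idempotent pattern.

Put $J\triangleq\lceil h/\delta^4\rceil$ and process the tree from the root. At a node with two children, continue with both.

At any other internal node $w$, rank the children by decreasing length. For some $0\le i<J$, the children with ranks $2^i,\dots,2^{i+1}-1$ have total length at most $l(w)/J$. Continue with the children of rank below $2^i$. The remaining children form at most $2^i$ maximal runs, and we make each run a final string.

The longest children of these runs have total length at most $l(w)/J$. A nonregular run is shorter than $\delta^{-2}$ times its longest child. Hence the nonregular runs have total length at most $\delta^2l(w)/h$.

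Nodes at the same depth are disjoint, so all nonregular runs together have length at most $\delta^2l(s)$. The final strings that are not runs are single symbols. There are at most $q\triangleq2^{Jh}$ final strings. □

### C. The Counting Theorem

*Theorem 2:* If $\alpha>0$, then $N(T)=T^{\alpha+o(1)}$. If $\alpha=0$, then only $O(n^{d-1})$ strings $s$ of length $n$ have $W_s\ne0$.

*Proof:* First let $\alpha>0$ and fix a small $\delta$. By (8) there are arbitrarily large $T_0$ with $N(T_0)\ge T_0^{\alpha-\delta}$. Constants implied by $O(\cdot)$ below depend only on the source. We take $T_0$ so large that factors depending only on $\delta$, and powers of $\log T_0$ whose exponents depend only on $\delta$, are absorbed in $T_0^{O(\delta)}$.

*Step 1: Cutting a string.* Let $\varphi(s)\ge1/T_0$. By Theorem 1, $l(s)=O(\log T_0)$. Apply Lemma 3.

Cut each regular string $w$, with pattern $E$, into *separators* and *pieces* in alternation. A separator is one of the short strings of Definition 2. A piece consists of as few consecutive short strings as are needed to reach length $\delta l(w)$. Start with a separator. When no further piece and separator can be completed, add the remainder to the last separator.

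All pieces and separators have pattern $E$. There are at most $1/\delta$ pieces, each of length at most $2\delta l(w)$. The separators have total length at most $4\delta l(w)$.

Decompose the matrix of each piece according to (9) in $\mathcal A_E$. This expands $f(s)=\xi W_s\eta$ into at most $(d+1)^{q/\delta}$ terms. Choose a term of largest modulus. It is nonzero, so within each regular string fewer than $d$ pieces contribute their radical part. Call those pieces *discarded*.

Let $p_1,\dots,p_k$ be the other pieces, where $k\le q/\delta$. Let $E_i$ be the pattern of $p_i$, and let $P_i\triangleq W_{p_i}^{(j_i)}$ be its part in the chosen term. Then

$$s=y_0p_1y_1\cdots p_ky_k,\qquad\sum_il(y_i)=O(\delta\log T_0). \tag{11}$$

Every piece has a separator on both sides, so

$$[y_{i-1}]E_i=[y_{i-1}],\qquad E_i[y_i]=[y_i]. \tag{12}$$

Bounding the other factors of the chosen term by their norms, we find

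$$\prod_i\|P_i\|\ge T_0^{-O(\delta)}|f(s)|. \tag{13}$$

The radical part of a discarded piece is a linear combination of link matrices. We can therefore replace these parts, one at a time, by link matrices while keeping the term nonzero. Replacing the discarded pieces by these links changes $y_i$ into a string $y_i'$ with $[y_i']=[y_i]$. The form

$$F(Q_1,\dots,Q_k)\triangleq\xi W_{y_0'}Q_1W_{y_1'}\cdots Q_kW_{y_k'}\eta$$

then satisfies $F(P_1,\dots,P_k)\ne0$.

*Step 2: Many strings of one type.* Let the *type* of $s$ record:

- $k$ and all $y_i$, $y_i'$, $E_i$, $j_i$, and $l(p_i)$;
- the integer parts of all $\log\|P_i\|$;
- the integer parts of the logarithms of the nonzero entries of all $K_{p_i}$.

All these logarithms are $O(\log T_0)$ in absolute value. For the lower bound on $\|P_i\|$, use (13) and $|f(s)|\ge T_0^{-2}$, which follows from (4). By (11) there are only $T_0^{O(\delta)}$ types.

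Choose the most frequent type and fix a string $s$ of that type. Let $\mathcal P_i$ be the set of $i$th pieces of all strings of that type. Then

$$\prod_i|\mathcal P_i|\ge T_0^{\alpha-O(\delta)}.$$

In particular $k\ge1$ when $\delta$ is small.

*Step 3: Lengthening.* Let $m\ge1$. For each $i$ choose any sequence of $m$ pieces from $\mathcal P_i$. By (10) they can be joined with links into a string $w_i\in\Gamma_{E_i}$ such that

$$\|W_{w_i}^{(j_i)}\|\ge(c\|P_i\|)^m.$$

Lemma 2 and (13) give further links $u_i,v_i$ for which the string

$$t\triangleq y_0'\,u_1w_1v_1\,y_1'\cdots u_kw_kv_k\,y_k'$$

satisfies

$$|f(t)|\ge c_F\big(T_0^{-O(\delta)}|f(s)|\big)^m. \tag{14}$$

Here $c_F$ does not depend on $m$.

There are at most $C^{k(m+1)}$ ways to choose all the links. Given the links, $t$ determines the pieces, since their lengths are fixed. We thus obtain at least $T_0^{(\alpha-O(\delta))m}$ different strings $t$.

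*Step 4: Bounding $g(t)$.* Expand $\xi'K_t\eta'$ over the matrix indices at the boundaries of all pieces, links, and strings $y_i'$. There are at most $T_0^{O(\delta)m}$ terms. Fix a nonzero one.

Among the $m$ pieces of $w_i$, select one that contributes the largest entry to this term. Say this entry is in position $(e_i,e_i')$. All entries are at most one. Corresponding entries for two pieces in $\mathcal P_i$ differ by at most a factor two. Hence the term is at most

$$\prod_i\big(2K_{p_i}(e_i,e_i')\big)^m,$$

where the $p_i$ are the pieces of the fixed string $s$.

By (12), the part of $t$ between the selected pieces of $w_i$ and $w_{i+1}$ has pattern $[y_i]$. Since the term is nonzero, $K_{y_i}(e_i',e_{i+1})$ is nonzero, and thus at least $c^{\,l(y_i)}$. The same argument applies at both ends of $t$. These indices therefore give a term in the expansion of $g(s)$, and by (11),

$$g(s)\ge T_0^{-O(\delta)}\prod_iK_{p_i}(e_i,e_i').$$

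Summing over the terms of $g(t)$, we conclude that

$$g(t)\le\big(T_0^{O(\delta)}g(s)\big)^m. \tag{15}$$

*Step 5: Conclusion.* By (4), (14), and (15), every string of Step 3 satisfies

$$\varphi(t)\ge\tfrac12c_F^2\,T_0^{-(1+O(\delta))m}.$$

Let $m\to\infty$. Since $N$ is nondecreasing,

$$\liminf_{T\to\infty}\frac{\log N(T)}{\log T}\ge\frac{\alpha-O(\delta)}{1+O(\delta)}.$$

Letting $\delta\to0$ and using (8) proves the first statement.

For the second statement, apply Subsection A to the set of all strings. Suppose that for some $j$ and $n$ there are $M>|\mathcal C|$ strings $w$ of length $n$ with $W_w^{(j)}\ne0$. Joining $m$ of them by (10) gives at least $(M/|\mathcal C|)^m$ different strings $t$ with $\|W_t\|\ge c^m$. By (5) and $\varphi\ge f^2/2$, each has an extension $utv$ with $u,v\in\mathcal U$ and $\varphi(utv)\ge c^m$, for a smaller $c$. At most $|\mathcal U|^2$ strings $t$ share an extension. So $N(T)$ grows at least like a positive power of $T$, and $\alpha>0$.

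If $\alpha=0$, there are consequently at most $|\mathcal C|$ such strings for each $j$ and $n$. Now let $W_s\ne0$, and decompose the matrix of every symbol of $s$ according to (9). A nonzero term of the expansion has fewer than $d$ radical factors. Each of the remaining stretches $w$ stays in a single component $j$ and has $W_w^{(j)}\ne0$.

Hence $s$ is determined by the positions and values of fewer than $d$ symbols, together with one of at most $d|\mathcal C|$ choices for each of at most $d$ stretches. This leaves $O(n^{d-1})$ strings of length $n$. □

## IV. The Redundancy of Infinite-Depth Weighting

### A. The Coding Distribution

For a sequence $x_1^T$, let $n(w)$ be the number of occurrences of $w$. Let $P_e^s\triangleq P_e(n(s0),n(s1))$ be the Krichevsky–Trofimov estimate in node $s$. The weighted probabilities of [20, Definition 2] satisfy

$$P_w^s=\tfrac12P_e^s+\tfrac12P_w^{0s}P_w^{\varepsilon s}P_w^{1s}. \tag{16}$$

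Here $P_w^s=1$ for an unvisited node. The factor $P_w^{\varepsilon s}$ accounts for a missing context. It is $1/2$ if $s$ is a proper prefix of $x_1^T$ and 1 otherwise.

The coding distribution is $P_w^\lambda$. With $P_a$ denoting the actual conditional probability, the individual redundancy is

$$\rho_T\triangleq\log\frac{P_a(X_1^T|X_{-\infty}^0)}{P_w^\lambda(X_1^T)}.$$

Arithmetic coding adds at most two bits to this.

We need three inequalities. Put $\hat P^s\triangleq\max_\theta(1-\theta)^{n(s0)}\theta^{n(s1)}$. By [20, eq. (22)], $\hat P^s/(2\sqrt T)\le P_e^s\le\hat P^s$. In (16) an internal node costs at most two bits and a leaf one bit. Hence for the leaf set $\mathcal S$ of any finite complete tree rooted at $v$,

$$P_w^v\ge(16\sqrt T)^{-|\mathcal S|}\prod_{s\in\mathcal S}\hat P^s. \tag{17}$$

Next let $n_s$ be the table $(n(asb))_{a,b}$. Its column sums do not exceed the counts in node $s$, so

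$$\hat P^{0s}\hat P^{1s}\ge2^{I(n_s)}\hat P^s\ge\hat P^s. \tag{18}$$

Finally, let $Q$ be any distribution on $\{0,1\}^T$, possibly depending on the past. Markov's inequality gives Barron's bound [1]

$$\Pr\Big\{\log\frac{P_a(X_1^T|X_{-\infty}^0)}{Q(X_1^T)}\le-z\Big\}\le2^{-z}. \tag{19}$$

In particular, the negative part of this logarithm has mean less than 2.

By Theorem 1 we can fix $D=D(T)=O(\log T)$ with $H_D-H_\infty<1/T$. Every $s$ with $I(s)\ge1/T$ then has $l(s)<D$. The next lemma is proved in the Appendix.

*Lemma 4:* There is a $C_1\ge1$ such that for large $T$, with probability at least $1-T^{-2}$,

$$\big|\sqrt{n(w)}-\sqrt{T\mu(w)}\big|\le C_1\log^2T\qquad\text{whenever }1\le l(w)\le D+2.$$

### B. The Main Result

*Theorem 3:* Consider any binary stationary ergodic finite-state source, and let $\alpha\in[0,1)$ be given by (1). If $\alpha>0$, then

$$E\rho_T=T^{\alpha+o(1)},\qquad\text{and}\qquad\rho_T=T^{\alpha+o(1)}\ \text{ with probability one}.$$

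If $\alpha=0$, then $E\rho_T\le C(\log T)^{d+2}$ for $T\ge2$. With probability one the same bound holds for $\rho_T$ for all large $T$.

*Proof:* We begin with the upper bounds. Put

$$\Psi(T)\triangleq\sum_s\min\{1,TI(s)\}.$$

Let $\mathcal V$ be the set of all suffixes of the strings with $I(s)\ge1/T$. Let $\mathcal S$ be the tree model whose internal nodes form $\mathcal V$. Then $|\mathcal S|\le D\Psi(T)+1$.

Give each leaf $s$ with $\mu(s)>0$ the parameter $\mu(s1)/\mu(s)$, and any other leaf the parameter $1/2$. Let $\Lambda_t$ be the log-likelihood ratio of the actual source to this tree source on $X_1^t$, both conditioned on the past. The conditional entropy of a symbol given its leaf is $H_0-\sum_{s\in\mathcal V}I(s)$, while $H_\infty=H_0-\sum_sI(s)$. Therefore

$$E\Lambda_T=T\sum_{s\notin\mathcal V}I(s)\le\Psi(T).$$

By (17), $\rho_t\le\Lambda_t+|\mathcal S|\log(16\sqrt T)$ for all $t\le T$. It follows that

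$$E\rho_T\le C(1+\Psi(T))\log^2T. \tag{20}$$

The process $\Lambda_t$ is a submartingale, and $E\Lambda_T^+\le\Psi(T)+2$ by (19). Doob's inequality gives

$$\Pr\Big\{\max_{t\le T}\Lambda_t>(\Psi(T)+2)\log^2T\Big\}\le\frac1{\log^2T}.$$

This is summable over $T=2^j$. So with probability one, for all large $T$,

$$\rho_T\le C(1+\Psi(2T))\log^2T. \tag{21}$$

For $\alpha<\beta<1$, Theorem 1 gives $\Psi(T)\le T^\beta\sum_sI(s)^\beta=O(T^\beta)$. If $\alpha=0$, then by Theorem 2 only $O(D^d)$ strings shorter than $D$ have $I(s)>0$. All other strings together contribute less than one to $\Psi(T)$, so $\Psi(T)=O(\log^dT)$. With (20) and (21) this proves all the upper bounds.

For the lower bounds let $\alpha>0$. Call $s$ *informative* if

$$T\varphi(s)\ge16C_1^2\log^4T,$$

and now let $\mathcal V$ be the set of all suffixes of informative strings. By Theorem 2,

$$|\mathcal V|\ge T^{\alpha-o(1)}. \tag{22}$$

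Assume that the event of Lemma 4 occurs, and let $s$ be informative. Lemma 1 gives $\sigma_2(\sqrt{TM_s})\ge4C_1\log^2T$. The matrices $\sqrt{n_s}$ and $\sqrt{TM_s}$ differ in norm by at most $2C_1\log^2T$, and so their singular values differ by at most this amount. Applying Lemma 1 again, we get

$$I(n_s)\ge\sigma_2(\sqrt{n_s})^2\ge4\log^4T.$$

Take any $v\in\mathcal V$ and an informative $s$ with suffix $v$. Consider the complete tree rooted at $v$ whose internal nodes are the nodes of the path from $v$ to $s$. It has at most $D+1$ leaves. By (17) and (18), for large $T$,

$$P_w^v\ge(16\sqrt T)^{-(D+1)}\,2^{4\log^4T}\,\hat P^v\ge2P_e^v.$$

Substitution in (16) yields

$$P_w^v\le\tfrac23P_w^{0v}P_w^{\varepsilon v}P_w^{1v}\qquad\text{for all }v\in\mathcal V.$$

Let $\mathcal S$ be the model with internal nodes $\mathcal V$. Applying the last inequality from the root outwards, we obtain

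$$P_w^\lambda\le(2/3)^{|\mathcal V|}\,Q,\qquad Q\triangleq\prod_{v\in\mathcal V}P_w^{\varepsilon v}\prod_{s\in\mathcal S}P_w^s .$$

The set $\mathcal V$ depends only on the source and on $T$. Each symbol is coded sequentially by exactly one factor of $Q$. Hence $Q$ is a probability distribution on $\{0,1\}^T$, and (19) applies to it. With probability at least $1-2T^{-2}$ we therefore have

$$\rho_T\ge|\mathcal V|\log\tfrac32-2\log T.$$

By (22) and the Borel–Cantelli lemma, $\rho_T\ge T^{\alpha-o(1)}$ with probability one. The negative part of $\rho_T$ has mean less than 2, so also $E\rho_T\ge T^{\alpha-o(1)}$. □

The power law is the typical case. If $A_0$ and $A_1$ are invertible, then so are $W_0$ and $W_1$, since they arise from $A_a\otimes A_a$ by passing to an invariant subspace and a quotient. Theorem 2 then shows that $\alpha>0$ unless the source is memoryless.

## V. Markov Chains Observed in Noise

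Suppose that $A_0$ and $A_1$ have their zeros in the same places. This holds when a Markov chain is observed through a memoryless channel with positive transition probabilities. Let $\mu(s)=\xi''B_s\eta''$ be a linear representation of minimal dimension. This dimension is at least two, since the source is not memoryless.

*Theorem 4:* For such a source,

$$\alpha=\inf\Big\{\beta>0:\sum_s\Big(\frac{\sigma_2(B_s)^2}{\sigma_1(B_s)}\Big)^\beta<\infty\Big\}.$$

*Proof:* Since $\mu(usv)\le\mu(s)$, minimality shows, as in (5), that $\sigma_1(B_s)$ is within constant factors of $\mu(s)$.

From $A_a\ge c(A_0+A_1)$ we get $\mu(asb)\ge c\mu(s)$, and hence $g(s)\ge c\mu(s)^3$. The table $M_s$ is obtained by multiplying $B_s$ on both sides by fixed matrices, so $|f(s)|\le C\sigma_1(B_s)\sigma_2(B_s)$. By (4),

$$\varphi(s)\le C\,\sigma_2(B_s)^2/\sigma_1(B_s).$$

Thus the infimum is at least $\alpha$.

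For the converse, stationarity and minimality give $\xi''(B_0+B_1)=\xi''$ and $(B_0+B_1)\eta''=\eta''$. So for some fixed $k$, the rows $\xi''B_u$ with $l(u)=k$ span the whole space, as do the columns $B_v\eta''$ with $l(v)=k$. The table $G\triangleq(\mu(usv))_{u,v\in\{0,1\}^k}$ therefore satisfies $\sigma_2(B_s)\le C\sigma_2(G)$.

Define $G^*$ and $I(G)$ as for $2\times2$ tables. By Pinsker's inequality and the chain rule,

$$\sigma_2(G)^2\le\|G-G^*\|^2\le C\mu(s)I(G)=C\mu(s)\sum_{l(u),\,l(v)<k}I(usv).$$

For $\alpha<\beta\le1$, the series in the theorem is thus bounded by a constant times $\sum_sI(s)^\beta$. This is finite by Theorem 1. □

## VI. Some Remarks

The closest earlier results on the weighting method are the bounds of [21] and [20] for tree sources, further developed by Kontoyiannis [12], and the work of Garivier [10]. Garivier showed that the worst-case redundancy over renewal processes has order $\sqrt T\log T$. Wu, Hosseini, and Santhanam [22] studied the redundancy of classes of unbounded-memory sources under continuity conditions. Theorem 3 gives the exponent for each individual finite-state source.

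The upper bound (20) is a resolvability argument in the sense of Barron and Cover [2]. Together with known cases of (6), such an argument already gives some exponent below one. The exact exponent, the converse, the gap between the two kinds of behavior, and the absence of further conditions on the source are, to our knowledge, new.

Exponential convergence of $H_n$ was proved by Birch [5] under positivity conditions, by Travers and Crutchfield [19] for unifilar sources, and by Travers [18] for sources with path-mergeable states. We know of no earlier proof for all finite-state sources.

Several tools come from other fields. Deducing exponential decay from a submultiplicative sum over second exterior powers is a device used by Benoist, Fraas, Pautrat, and Pellegrini [3] for quantum trajectories. Inequality (10) is the quasi-multiplicativity used by Feng [8]. Repeating factors with idempotent patterns is a familiar technique for distance automata, see Colcombet and Daviaud [6]. The series in Theorem 4 resembles Falconer's [7] for self-affine sets, with a different function of the singular values.

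Willems [20] observed that his method and Ziv–Lempel incremental parsing are both asymptotically as good as any finite-state code. On finite-state sources their rates can now be compared. Incremental parsing has redundancy $O(T\log\log T/\log T)$ on such sources [16], and of order $T/\log T$ already on memoryless ones [13]. Weighting saves a power of $T$ relative to these rates on every ergodic finite-state source. On the other hand, codes built on finite-state models achieve $O(\log T)$, see for example [11]. So $T^\alpha$ is what weighting pays for describing a hidden state by a context.

Three further consequences are immediate.

1. Reversing time transposes the tables $M_s$ and leaves $\alpha$ unchanged. This contrasts with the size of a tree model, which reversal can change considerably [14].
2. Theorem 3 also holds for the two-pass code that describes the best tree model in $2|\mathcal S|-1$ bits. Its coding probability is at most $P_w^\lambda$, and our upper bound uses only one model.
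3. The redundancy is negligible on the scale $\sqrt T$ if $\alpha<1/2$ and dominates that scale if $\alpha>1/2$. In Example 1 the change occurs at $\theta(1-\theta)=1/16$.

We have not determined the factor $T^{o(1)}$, nor the exact power of $\log T$ when $\alpha=0$.

## Appendix: Proofs of Lemmas 1 and 4

*Proof of Lemma 1:* By homogeneity we may take $|M|=1$. With $\sigma_i=\sigma_i(\sqrt M)$,

$$\varphi(M)=\frac{\sigma_1^2\sigma_2^2}{\sigma_1^2+\sigma_2^2}\le\sigma_2^2.$$

The matrix $\sqrt{M^*}$ has rank one, and divergence dominates squared Hellinger distance. Hence

$$\sigma_2^2\le\sum_{a,b}\big(\sqrt{m_{ab}}-\sqrt{m^*_{ab}}\big)^2\le I(M).$$

For the last inequality we may assume $\det M\ne0$, since otherwise $I(M)=0$. In each cell,

$$|m_{ab}-m^*_{ab}|=|\det M|,\qquad m_{ab}+m^*_{ab}\ge m_{00}m_{11}+m_{01}m_{10}.$$

For instance, $m_{00}\ge m_{00}m_{11}$ and $m_{00}^*\ge m_{01}m_{10}$. As in (4), it follows that

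$$\sum_{a,b}\frac{(m_{ab}-m^*_{ab})^2}{m_{ab}+m^*_{ab}}\le8\varphi(M).$$

For all $x\ge0$,

$$x\ln x-x+1\le4(1+\ln^+x)\frac{(x-1)^2}{x+1}.$$

To see this, bound the left side by $(x-1)^2$ for $x\le3$. For $x\ge3$, bound it by $x\ln x$ and use $x\le3(x-1)^2/(x+1)$.

Apply this to $x=m_{ab}/m^*_{ab}$, which is at most $1/m_{\min}$ because $m^*_{ab}\ge m_{ab}^2$. Multiplying by $m^*_{ab}$ and summing gives

$$I(M)\ln2\le32\big(1+\ln(1/m_{\min})\big)\varphi(M),$$

which implies the claim. □

*Proof of Lemma 4:* We use Freedman's inequality [9]. If a martingale starts at zero, has increments bounded by one, and has total conditional variance at most $v$, then its absolute value exceeds $z$ with probability at most $2\exp(-z^2/(2v+2z))$.

Fix $w$ of length $k\le D+2$. Let $Z_t$ be the state after symbol $t$. For $0\le t\le T-k$, let $Y_t$ indicate that $X_{t+1}^{t+k}=w$. Given all states and symbols up to time $t$, the mean of $Y_t$ is

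$$\bar Y_t\triangleq(A_w\mathbf 1)_{Z_t}\le\mu(w)/\min_i\pi_i .$$

Along each residue class modulo $k$, the variables $Y_t-\bar Y_t$ are martingale differences with total conditional variance at most $CT\mu(w)$. So for any fixed $b$, outside an event of probability $T^{-b}$,

$$\Big|\sum_t(Y_t-\bar Y_t)\Big|\le C_b\,k\big(\sqrt{T\mu(w)\log T}+\log T\big).$$

By irreducibility, for each state $i$ the equation $h-(A_0+A_1)h=\mathbf 1_{\{i\}}-\pi_i\mathbf 1$ has a solution $h$. The centered number of visits to $i$ is therefore a martingale with bounded increments, plus a bounded term. Outside another event of probability $T^{-b}$, every state $i$ is visited $T\pi_i+O(\sqrt{T\log T})$ times. In that case

$$\sum_t\bar Y_t=T\mu(w)+O\big(\mu(w)\sqrt{T\log T}\big).$$

There are fewer than $2^{D+3}=T^{O(1)}$ strings $w$. Choosing $b$ large enough, we find that with probability at least $1-T^{-2}$ all of them satisfy

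$$|n(w)-T\mu(w)|\le C\big(\sqrt{T\mu(w)}+1\big)\log^2T.$$

The lemma follows from $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ when $y=T\mu(w)\ge1$, and from $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ otherwise. □
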